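# Retarded Learning: Gaussian Fluctuations and the Critical Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning of a uniformly random direction in $N$ dimensions along which otherwise Gaussian data have a known non-Gaussian density. Its ratio to the Gaussian density must have all moments finite, but it may jump or vanish. Below the critical number of examples predicted by replica theory, we prove that the total gain in entropic risk tends to an explicit constant and that the data are contiguous to noise. Above it, wherever the order parameter is unique, the log-likelihood ratio obeys a central limit theorem with an explicit variance. At a first order transition with a single nonzero order parameter, learning starts abruptly after a random number of examples, which is asymptotically Gaussian with an explicit width of order $\sqrt N$. The same Gaussian law gives the best possible probability of detecting the structure with a vanishing rate of false alarms.

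PACS numbers: 87.10.+e, 05.70.Fh, 02.50.-r

Statistical mechanics predicts that a structure hidden in high dimensional data can stay invisible until the number of examples reaches a critical multiple of the dimension [1]. The transition that ends this phase of retarded learning is often of first order [2]. Herschkowitz and Opper [3] treated the phenomenon rigorously by bounding an entropic risk from both sides. They suggested that such a theory could help to tell real features of a data set from accidents of sampling.

For that purpose the leading order of a free energy is not enough. A gain of $o(N)$ may still allow a perfect test, and near the transition the outcome is decided by fluctuations. The leading order is well understood: Barbier et al. [4] proved the replica formula for the supervised version of the problem. Finer results concern special models. They include Gaussian limits for the log-likelihood ratio of spiked matrices below threshold [5–7], and contiguity and the law of the threshold for the symmetric binary perceptron [8,9]. We know of no such result for a general hidden distribution, nor of one that resolves a first order transition into a phase of partial learning.

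In this letter we obtain the fluctuations on both sides of the transition and inside its critical window. We use the Hamilton–Jacobi view of inference [10], Gaussian localization [11], interpolation of characteristic functions [12], and a second moment argument in the spirit of small subgraph conditioning [13]. The new ingredient is a comparison that controls the free energy to $o(\sqrt N)$ right up to the transition.

We work in the model of [3]. A direction $w^*$ is drawn from the uniform measure $\mu$ on the unit sphere of $\mathbb R^N$. Given $w^*$, the examples $x_1,x_2,\dots$ are independent with density

$$P(x|w^*)=P_0(x)\,f(w^*\cdot x),\qquad f=e^{-V}, \tag{1}$$

where $P_0$ is standard Gaussian. The projection $\lambda=w^*\cdot x$ has density $p$, and an overline denotes its averages. Below, $z$ and $g$ are standard Gaussian variables and $\|\cdot\|_n$ is the Gaussian $L^n$ norm.

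*We assume throughout that $\|f\|_n<\infty$ for every finite $n$, and that $p$ is not a Gaussian of unit variance.* No smoothness is required, and $V=+\infty$ is allowed.

Write $P,E$ for the model and $P_0,E_0$ for pure noise. The likelihood ratio, and the cumulative gain of the Bayes predictor over the trivial predictor $P_0$, are

$$L_m=\int d\mu(w)\prod_{i\le m}f(w\cdot x_i),\qquad \Delta R_m=E\ln L_m . \tag{2}$$

The answers involve the smoothed potential introduced in [3]. Put

$$f_q(z)=E_g f(\sqrt q\,z+\sqrt{1-q}\,g),\quad D(q)=E_z f_q\ln f_q,\quad \Lambda(q)=-\tfrac12[q+\ln(1-q)], \tag{3}$$

$$\Phi(\alpha)=\max_{0\le q<1}[\alpha D(q)-\Lambda(q)],\qquad \alpha_c=\inf_{0<q<1}\frac{\Lambda(q)}{D(q)} . \tag{4}$$

These are the replica predictions. Let $E_q$ and $\mathrm{Var}_q$ refer to the Gaussian law of $z$ tilted by $f_q$. For a maximizer $q>0$ in (4), define

$$\sigma^2=\alpha\,\mathrm{Var}_q(\ln f_q)-q^2/2 . \tag{5}$$

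We will see that $\sigma^2>0$. Set also $\theta=\overline{\lambda^2}-1$ and $\alpha_{lb}=\theta^{-2}$, as in [3]. If $\overline\lambda\ne0$ then $\alpha_c=0$, and otherwise $0<\alpha_c\le\alpha_{lb}$. Contrary to the claim in [3], $\alpha_{lb}$ is therefore not a lower bound on the threshold in general. For whitened data, meaning $\overline\lambda=\theta=0$, it is infinite while $\alpha_c$ is finite.

**Theorem 1.** Let $m/N\to\alpha<\alpha_c$ and $\sigma_0^2=-\frac12\ln(1-\alpha/\alpha_{lb})$. Then $\ln L_m$ converges in law to $\mathcal N(-\sigma_0^2/2,\sigma_0^2)$ under $P_0$ and to $\mathcal N(\sigma_0^2/2,\sigma_0^2)$ under $P$. The two laws are mutually contiguous, and
$$\Delta R_m\to-\tfrac14\ln(1-\alpha/\alpha_{lb}).$$

**Theorem 2.** For every $\alpha>0$ and $m=\lfloor\alpha N\rfloor$, we have $\Delta R_m=N\Phi(\alpha)+O(\sqrt N)$. Suppose that $\alpha>\alpha_c$ and that the maximizer in (4) is unique. Then the error is $o(\sqrt N)$, and under $P$
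$$\frac{\ln L_m-N\Phi(\alpha)}{\sqrt N}\Rightarrow\mathcal N(0,\sigma^2).$$

Uniqueness fails for at most countably many $\alpha$, because each maximizer gives a different subgradient $D(q)$ of the convex function $\Phi$. Our main result describes a first order transition.

**Theorem 3.** Suppose that $0<\alpha_c<\alpha_{lb}$ and that at $\alpha=\alpha_c$ there is exactly one positive maximizer $q$ in (4). Put
$$m(s)=\lfloor\alpha_cN+s\sqrt N\rfloor,\qquad s_*\sim\mathcal N\big(0,\sigma^2/D(q)^2\big),\qquad \pi(s)=\Pr(s_*<s).$$

(a) Under $P$, jointly for any finite set of values of $s$,
$$N^{-1/2}\ln L_{m(s)}\Rightarrow D(q)\,(s-s_*)_+ , \tag{6}$$
and the means converge. The gain on the next example, $\Delta R_{m(s)+1}-\Delta R_{m(s)}$, tends to $D(q)\pi(s)$.

(b) Among tests on $m(s)$ examples whose false alarm probability tends to zero, the largest limiting power is $\pi(s)$. The test $L_{m(s)}>N$ attains it.

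(c) For whitened data, the total variation distance between $P$ and $P_0$ on $m(s)$ examples tends to $\pi(s)$.

For whitened data the condition $0<\alpha_c<\alpha_{lb}$ is automatic. In the proofs, $C$ and $c$ denote positive constants independent of $N$.

We begin with the smoothed potential. Let $f^{(a)}(z)=E_gf(az+\sqrt{1-a^2}\,g)$, so that $f_q=f^{(\sqrt q)}$. On compact subsets of $|a|<1$ we have $f^{(a)}(z)\ge e^{-C(1+z^2)}$ and $(f^2)^{(a)}(z)\le Ce^{z^2/2}$. By the Cauchy–Schwarz and Jensen inequalities, the law of $g$ tilted by $f$ then has $2n$-th moment $O((1+z^2)^n)$. Hence all derivatives of $\ln f^{(a)}$ grow at most polynomially in $z$, and

$$|\ln f^{(a)}(z)-\ln f^{(a')}(z)|\le C|a-a'|(1+z^2). \tag{7}$$

Write $\ell(\omega)=\ln E_gf(\omega+\sqrt{1-q}\,g)$ with $\omega=\sqrt q\,z$. Itô's formula, with $q$ as time, gives

$$2D'(q)=E_q\ell'^2,\qquad 2D''(q)=E_q\ell''^2 .$$

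Thus $D$ is continuous and increasing on $[0,1]$ and is $C^2$ on $[0,1)$. Moreover $D''>0$ on $(0,1)$, since $\ell$ is affine only when $p$ is a Gaussian of unit variance. We have $D'(0)=\overline\lambda^{\,2}/2$, and $D''(0)=\theta^2/2$ when $\overline\lambda=0$. This gives the stated facts about $\alpha_c$.

At a positive maximizer, $2\alpha D'=q/(1-q)$ and $D''\le D'/[q(1-q)]$. The operator $\mathcal L=\partial_\omega^2+(\ell'-\omega/q)\partial_\omega$ is symmetric under $E_q$. Since $\ell''>-1/(1-q)$, integration by parts gives

$$-\mathrm{Cov}_q(\ell,\mathcal L\ell)=2D',\qquad E_q(\mathcal L\ell)^2=E_q\big[\ell''^2+(q^{-1}-\ell'')\ell'^2\big]<\frac{4D'}{q(1-q)} .$$

By Cauchy–Schwarz, $\mathrm{Var}_q\,\ell>q(1-q)D'=q^2/(2\alpha)$. So $\sigma^2>0$.

We next compute the gain on one example. Let $\nu$ be any probability measure on the sphere, with averages $\langle\cdot\rangle$, mean $\hat w$ and covariance $S$. Let $\rho=w\cdot w'$ be the overlap of two independent draws. Define

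$$Q=|\hat w|^2=\langle\rho\rangle,\qquad T=\langle(\rho-Q)^2\rangle=\mathrm{tr}\,S^2+2\hat w^\top S\hat w,$$
$$\nu f(x)=\langle f(w\cdot x)\rangle,\qquad J(\nu)=E_0[\nu f\ln\nu f]\in[0,D(1)].$$

If $\kappa_n$ are the normalized Hermite coefficients of $f$, then $E_0f(w\cdot x)f(w'\cdot x)=K(\rho)$, where $K(\rho)=\sum_n\kappa_n^2\rho^n$.

**Lemma 1.** For each $q_*<1$, we have $|J(\nu)-D(Q)|\le CT^{3/4}$ whenever $Q\le q_*$. Without a restriction on $Q$, $J(\nu)-D(Q)\to0$ uniformly as $T\to0$.

*Proof.* Let $u$ be a unit vector along $\hat w$. Put $z=u\cdot x$, $a=u\cdot w$ and $\Delta=\nu f-f_Q(z)$. Then

$$E_0\Delta^2=\langle K(\rho)\rangle-2\langle K(w\cdot\hat w)\rangle+K(Q).$$

Both $\rho$ and $w\cdot\hat w$ have mean $Q$ and variance at most $T$. So $\|\Delta\|_2\to0$ uniformly as $T\to0$, which proves the second claim. For $Q\le q_*$, Taylor's formula gives $E_0\Delta^2\le CT$.

Now $J-D(Q)=E_0[\Delta\ln f_Q]+\mathrm{KL}(\nu f\,\|\,f_Q)$, where densities are taken with respect to $P_0$. The function $E_0[f(w\cdot x)\ln f_Q]$ is a power series in $a$. By (7), its coefficients have absolute sum at most $C\sqrt Q$. Since $\langle a\rangle=\sqrt Q$ and $\mathrm{Var}\,a\le\min(T/Q,\sqrt T)$, the first term is $O(\sqrt Q\,\mathrm{Var}\,a)=O(T^{3/4})$.

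If $Q$ is below a small constant, (7) gives $E_0f_Q^{-2}\le C$. Hölder's inequality then yields

$$\mathrm{KL}\le CE_0\big[|\Delta|^{3/2}f_Q^{-1/2}\big]\le CT^{3/4}.$$

For the remaining $Q$ we have $\mathrm{Var}\,a\le CT$, and we may assume that $T$ is small. Condition $\nu$ on $|a-\sqrt Q|\le\epsilon$, for a small fixed $\epsilon$. This discards mass $O(T)$, which by convexity contributes $O(T)$ to the divergence. For the conditioned measure, the divergence is at most the average of $\mathcal K-1$, where

$$\mathcal K=E_0\big[f(w\cdot x)f(w'\cdot x)/f_Q(z)\big].$$

Choose conjugate exponents $b,b'$ with $b>1$ close to one. By (7),

$$E_0\big[f(w\cdot x)^2/f_Q\big]\le(E_zf^{1+b'})^{1/b'}\big(E_zf^{(a)}f_Q^{-b}\big)^{1/b}\le C.$$

Given $z$, the two projections have correlation $\rho_\perp=(\rho-aa')/\sqrt{(1-a^2)(1-a'^2)}$. Their Hermite expansion gives $\mathcal K=\sum_nk_n(a,a')\rho_\perp^n$ with $\sum_n|k_n|\le C$. By (7) and the polynomial bounds preceding it, $k_0$ and $k_1$ have bounded derivatives up to second order. Also $k_0(\sqrt Q,\sqrt Q)=1$.

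Thus $\mathcal K-1$ is a linear function of $(a-\sqrt Q,\,a'-\sqrt Q,\,\rho-Q)$, up to a constant times the squared length of this vector. The linear part has mean zero before conditioning, so its mean afterwards is $O(T)$. The remainder also has mean $O(T)$. ∎

For $0\le t<1$ put $D^*(t)=tD'(t)-D(t)$ and $\mathcal B=J(\nu)-D'(t)Q+D^*(t)$. Lemma 1 and the convexity of $D$ give, for every $\nu$,

$$c(Q-t)^2-CT^{3/4}\le\mathcal B\le C(Q-t)^2+CT^{3/4}. \tag{8}$$

The upper bound is uniform for $t$ in compact subsets of $[0,1)$, and the lower bound in compact subsets of $(0,1)$. For $Q$ close to one, the lower bound uses the second claim of the lemma.

We now give the learner an auxiliary observation $Y_y=yw^*+B_y$, where $B$ is an independent Brownian motion in $\mathbb R^N$. For the moment the prior $\nu_0$ is an arbitrary measure on the sphere, and constants do not depend on it. Define

$$F(k,y)=\ln\int d\nu_0(w)\,e^{w\cdot Y_y-y/2}\prod_{i\le k}f(w\cdot x_i),$$

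and let $\nu,\hat w,S,Q,T$ refer to the posterior at $(k,y)$. Bayes' rule and the filtering equations give

$$F(k+1,y)-F(k,y)=\ln\nu f(x_{k+1}),\qquad d_yF=\tfrac12Q\,dy+\hat w\cdot dW,\qquad d_y\hat w=S\,dW, \tag{9}$$

where $W$ is the innovation Brownian motion. The first increment has conditional mean $J(\nu)$. Its conditional moments are bounded, because $E[(\nu f)^{\pm1}|\nu]\le K(1)$. By convexity, $J(\nu)$ and $Q$ are submartingales in both variables. The mean $\bar q=EQ$ satisfies $\bar q=2\partial_yEF$ and $\partial_y\bar q=E\,\mathrm{tr}\,S^2$.

From (9), and from the Efron–Stein and Gaussian Poincaré inequalities,

$$\|F(k,y)-F(k',y')\|_{L^2(P)}\le C(1+|k-k'|+|y-y'|),\qquad E\,\mathrm{Var}(F|w^*)\le C(k+y). \tag{10}$$

For the uniform prior, symmetry removes the conditioning on $w^*$. Burkholder's inequality, applied to the same increments, then bounds every $L^n(P)$ norm of $F(k,0)-EF(k,0)$ by $C_n\sqrt k$.

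The auxiliary observation controls $T$. Fix $k$, and set $\hat w=0$ and $\bar q=0$ for $y<0$. If a vector $v$ is known at time $y-h\ge0$, then $v\cdot(Y_y-Y_{y-h})/h$ estimates $v\cdot w^*$. Hence, as in [11], $E\,v^\top S(y)v\le E|v|^2/h$.

Split $\hat w(y)$ into its increments between the times $y,\,y-1,\,y-2,\,y-4,\dots$. Apply this bound to every increment but the most recent, for which we use $S\le I$. Only $O(\ln(2+y))$ increments are nonzero, so Cauchy–Schwarz gives

$$ET(y)\le\bar q'(y)+C\ln(2+y)\sum_{j\ge0}2^{-j}\big[\bar q(y)-\bar q(y-2^j)\big], \tag{11}$$

$$\int_0^yET\le C\ln^2(2+y). \tag{12}$$

We will also use two simpler bounds, valid for $h>0$:

$$ET(y)\le3\big[h^{-1}+\bar q(y+h)-\bar q(y)\big],\qquad E\big(Q(y)-Q(y+h)\big)_+^2\le2ET(y). \tag{13}$$

The first follows from $T\le3\|S\|$, by applying the estimation bound at time $y+h$ to the top eigenvector of $S(y)$. The second follows from $Q(y+h)-Q(y)\ge2\hat w(y)\cdot(\hat w(y+h)-\hat w(y))$.

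We come to the comparison on which the proofs rest. Call a Lipschitz function $\mathcal D$ on $[0,1]$ *admissible* if $\mathcal D\ge D$, $\mathcal D(1)>D(1)$, and $\mathcal D(t)-\delta t^2$ is convex and nondecreasing for some $\delta>0$. For a horizon $m=O(N)$, put

$$\Gamma(d,y)=\max_{0\le t\le1}\big[yt/2-d\,\mathcal D(t)\big],\qquad A_k=\sup_{y\ge0}\big[EF(k,y)-\Gamma(m-k,y)\big].$$

Since $\partial_yEF\le\frac12$, the supremum is attained at some $y\le C(m-k)$, which we call a contact point. In particular $A_m=EF(m,0)$.

**Lemma 2.** For any prior, $A_k-A_{k-1}\le D(1)$. Let $d=m-k\ge h\ge1$, and let $y$ be a contact point at time $k$. Let $\Sigma$ bound the variance of $F(k,y')-F(k,y)$ for the nonnegative points among $y'=y\pm h$. Then

$$A_k-A_{k-1}\le C\,\mathcal E,\qquad \mathcal E=(h/d)^2+\Sigma/h^2+(h^{-1}\ln^2N)^{3/4}.$$

*Proof.* The first claim holds because $J\le D(1)$ and $\Gamma$ decreases in $d$. For the second we may assume $h\ge\ln^2N$.

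Let $t$ be the maximizer defining $\Gamma(d,y)$. Then $t=2\partial_y\Gamma=\bar q(k,y)$. This includes the case $y=0$, where $t=0$. Strong convexity of $\mathcal D$ gives $\partial_y^2\Gamma\le C/d$ and $t\le Cy/d$. It also shows that the maximizer changes by $O(1/d)$ when $d$ increases by one. Since $EJ$ increases with $k$,

$$A_k-A_{k-1}\le EJ(\nu_{k,y})-\mathcal D(t)+C/d . \tag{14}$$

If $\mathcal D(t)\ge D(1)$ we are done, so we may assume that $t$ is bounded away from one.

The convex function $EF(k,\cdot)$ lies between its tangent at $y$ and that tangent plus $C(y'-y)^2/d$. Therefore

$$|\bar q(k,y')-t|\le C|y'-y|/d\qquad\text{for all real }y'. \tag{15}$$

For $y'<y/2$ this follows instead from $t\le Cy/d$. Now (11) gives $ET(y)\le Cd^{-1}\ln^2N$.

Let $Q_+$ and $Q_-$ be the averages of $Q$ over $[y,y+h]$ and $[y-h,y]$. By (9) and (15),

$$E(Q_\pm-t)^2\le C\big[(h/d)^2+\Sigma/h^2+1/h\big].$$

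By the second bound in (13) and by (12), both $(Q(y)-Q_+)_+$ and $(Q_--Q(y))_+$ have second moment at most $Ch^{-1}\ln^2N$. If $y<h$ we do not need $Q_-$, since then $(t-Q)_+\le t\le Ch/d$. Hence

$$E(Q(y)-t)^2\le C\mathcal E. \tag{16}$$

As $EQ(y)=t$, (8) gives $EJ\le D(t)+C\mathcal E$. Insert this in (14). ∎

From now on the prior is uniform unless stated otherwise. Laplace's method gives

$$F(0,y)=\max_a\big[a|Y_y|+\tfrac N2\ln(1-a^2)\big]-\tfrac y2+O(\ln(N+|Y_y|)).$$

The maximum is $N$ times a function of $|Y_y|^2/N^2$ with bounded second derivative. Consequently, for $y=O(N)$,

$$EF(0,y)=\max_t\,[yt/2-N\Lambda(t)]+O(\ln N). \tag{17}$$

If $y/N\to r=q/(1-q)$, the delta method shows that $(F(0,y)-EF(0,y))/\sqrt N$ is asymptotically Gaussian with variance $q^2(r+\frac12)$.

Fix $\alpha>0$ with $\alpha\ge\alpha_c$, and write $\Phi=\Phi(\alpha)$. Choose $q_1<1$ with $\Lambda(q_1)>2\alpha D(1)$. Let $\tilde\Lambda\le\Lambda$ agree with $\Lambda$ up to $q_1$ and with its quadratic Taylor polynomial at $q_1$ beyond. Then $\tilde D=(\tilde\Lambda+\Phi)/\alpha$ is admissible. It touches $D$ exactly at the maximizers in (4). Denote the associated $\Gamma$ by $\tilde\Gamma$.

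**Lemma 3.** For $d=\lfloor\alpha N\rfloor-k\ge0$ and all $y\ge0$,

$$EF(k,y)\le N\Phi+\tilde\Gamma(d,y)+C\sqrt N\,(1+d/\sqrt N)^{-1/31}. \tag{18}$$

*Proof.* Use the horizon $\lfloor\alpha N\rfloor$. By (17), $A_0\le N\Phi+O(\ln N)$. The steps with $d<\sqrt N$ cost $O(\sqrt N)$ in total. For the others, take

$$\epsilon=(N/d^2)^{8/31},\qquad h=\epsilon d .$$

Since $\epsilon\ge cN^{-8/31}$, the last term of $\mathcal E$ is $O(\epsilon^2)$. We claim that $\Sigma\le CN\epsilon^{1/8}$ at a contact point with $\tilde D(t)<D(1)$, which is the only case needed. Then $\mathcal E\le C\epsilon^2=C(\sqrt N/d)^{32/31}$, and summation over the steps proves (18).

The bound $\Sigma\le CN$ from (10), inserted in (16), already gives $E(Q-t)^2\le C\epsilon$ at $(k,y)$. Consider the systems $(j,y')$ with $j\in\{k-1,k\}$, $y'\ge0$ and $|y'-y|\le2h$. They all satisfy $|\bar q-t|\le C\epsilon$. For $j=k$ this is (15). For $j=k-1$, compare difference quotients of step $h$, using convexity and $0\le EF(k,\cdot)-EF(k-1,\cdot)\le D(1)$.

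Each of their posterior means is a conditional expectation of $\hat w(k,y+2h)$. So these means lie within $C\sqrt\epsilon$ of one another in $L^2$. Together with (13), this gives $E\langle(\rho-t)^2\rangle\le C\epsilon$ for $|y'-y|\le h$. Hence $E\langle K(\rho)\rangle=K(t)+O(\sqrt\epsilon)$ in those systems.

Let $G=F(k,y_2)-F(k,y_1)$, where $y_1<y_2$ are the two points in question. Let $\nu_1,\nu_2$ be the posteriors at these points with $x_k$ removed. By the martingale property,

$$E\|\nu_2f-\nu_1f\|_2^2=E\langle K\rangle_{\nu_2}-E\langle K\rangle_{\nu_1}\le C\sqrt\epsilon .$$

Removing $x_k$ changes $G$ by $\zeta=\ln(\nu_2f/\nu_1f)(x_k)$, and $x_k$ has conditional density $\nu_2f$. The elementary inequality $a\min(1,|\ln(a/b)|)\le C|a-b|$ gives $E\min(1,|\zeta|)\le C\epsilon^{1/4}$. Since $E\zeta^4\le C$, we obtain $E\zeta^2\le C\epsilon^{1/8}$. The Efron–Stein and Poincaré inequalities now yield

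$$\mathrm{Var}\,G\le k\,E\zeta^2+y_1E|\hat w(k,y_2)-\hat w(k,y_1)|^2+h\le CN\epsilon^{1/8}.\qquad∎$$

We next derive a matching lower bound, and with it Gaussian fluctuations. Let $q>0$ be a maximizer in (4). For fixed $s$, put

$$m=\lfloor\alpha N+s\sqrt N\rfloor,\qquad M=mD(q)-N\Lambda(q)=N\Phi+s\sqrt N\,D(q)+O(1).$$

For $|t-q|\le\eta=N^{-3/10}$, we trade side information for examples along the line

$$y_k=2(m-k)D'(t),\qquad \Xi_k=F(k,y_k)-(m-k)D^*(t).$$

Both $F(k,y_k)$ and $F(k+1,y_{k+1})$ arise by adding observations to the system $(k,y_{k+1})$. Let the index $k$ on $\nu,Q,T,\mathcal B$ refer to that system. By (9), the two increments have conditional means $D'(t)Q_k+e_k$ and $J(\nu_k)$, where

$$e_k=\tfrac12\int_{y_{k+1}}^{y_k}E\big[|\hat w(k,y)-\hat w(k,y_{k+1})|^2\,\big|\,\nu_k\big]\,dy .$$

Thus $E(\Xi_{k+1}-\Xi_k)=E(\mathcal B_k-e_k)$.

As $t$ varies, $y_{k+1}$ sweeps an interval of length at least $c\eta(m-k-1)$. By (12) and the monotonicity of $\bar q$, the averages over $t$ of $ET_k$ and $Ee_k$ are at most $C\ln^2N/[\eta(m-k)]$. We can therefore fix $t$ such that

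$$\sum_kE(T_k^{3/4}+e_k)\le CN^{1/4}\eta^{-3/4}\ln^2N=o(\sqrt N).$$

By (17), $E\Xi_0\ge mD(t)-N\Lambda(t)-O(\ln N)=M-o(\sqrt N)$. Then (8) gives $\Delta R_m=E\Xi_m\ge M-o(\sqrt N)$. Together with (18), this proves the first claim of Theorem 2 for $\alpha>\alpha_c$. For $\alpha\le\alpha_c$ it follows from (18) at $\alpha_c$, since $\Delta R_m$ is nonnegative and nondecreasing.

Now let $m-k=\lfloor a\sqrt N\rfloor$ with $a\ge2|s|+1$. The maximizer $t'$ defining $\tilde\Gamma(\lfloor\alpha N\rfloor-k,y_k)$ equals $q+O(\eta+1/a)$, because $\tilde D$ is tangent to $D$ at $q$. Since $\tilde D\ge D$,

$$\tilde\Gamma(\lfloor\alpha N\rfloor-k,y_k)\le(m-k)D^*(t)+(m-\lfloor\alpha N\rfloor)\tilde D(t').$$

So (18) gives $E\Xi_k\le M+C\sqrt N\,a^{-1/31}+o(\sqrt N)$. Taking $k=0$ shows that $E\Xi_0=M+o(\sqrt N)$. For fixed $a$, comparison with the lower bound in (8) yields

$$\sum_{j<k}E\big[|\mathcal B_j|+(Q_j-t)^2\big]\le C\sqrt N\,a^{-1/31}+o(\sqrt N). \tag{19}$$

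In particular $Q_j\to q$, $T_j\to0$ and $e_j\to0$ on average over $j$. The conditional variances of the two increments therefore tend on average to $2qD'(q)$ and $\mathrm{Var}_q(\ln f_q)$. For the latter we use $\|\nu f-f_Q\|_2\to0$ from the proof of Lemma 1.

Put $\varsigma=\mathrm{Var}_q(\ln f_q)-2qD'(q)$, and let $\chi_j=Ee^{iu\Xi_j}$ with $u=\tau/\sqrt N$. Condition on the observations of the system $(j,y_{j+1})$ and expand both characteristic functions. This gives

$$|\chi_{j+1}-e^{-u^2\varsigma/2}\chi_j|\le|u|\,E(|\mathcal B_j|+e_j)+u^2\epsilon_j+C|u|^3,\qquad \sum_{j<k}\epsilon_j=o(N).$$

The initial variance is $q^2(r+\frac12)$ with $r=2\alpha D'(q)=q/(1-q)$, and $q^2(r+\frac12)+\alpha\varsigma=\sigma^2$. Summing and using (19), we find

$$\limsup_{N\to\infty}\big|Ee^{i\tau(\Xi_k-M)/\sqrt N}-e^{-\tau^2\sigma^2/2}\big|\le C_\tau\,a^{-1/31}. \tag{20}$$

It remains to cross the last $O(\sqrt N)$ examples, where different phases can compete. Assume now that $q$ is the only positive maximizer. For $a,v\ge0$, set

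$$\phi_N(a,v)=N^{-1/2}\big[F(m-\lfloor a\sqrt N\rfloor,\,v\sqrt N)-N\Phi\big].$$

By (10) and the first claim of Theorem 2, each of these variables is bounded in $L^2$. On this scale, every increment in (9) is a drift of bounded rate plus a martingale of size $O(N^{1/4})$. Along subsequences, the finite dimensional laws therefore converge to those of a Lipschitz process $\phi$, with $0\le\partial_v\phi\le\frac12$ and uniformly bounded variance. Define

$$H_a(t)=\phi(a,2aD'(t))-aD^*(t).$$

**Lemma 4.** Almost surely, for every $a>0$, we have $\phi(0,0)=H_a(q)$ if $\alpha>\alpha_c$, and $\phi(0,0)=\max\{H_a(0),H_a(q)\}$ if $\alpha=\alpha_c$.

*Proof.* Sum and integrate the lower bound in (8) over a rectangle of side $O(\sqrt N)$ in the $(k,y)$ plane. By (12), the error is $o(N)$ in probability. By (9), the limit satisfies $\partial_a\phi+2D'(t)\partial_v\phi\le D^*(t)$ almost everywhere. By continuity, for all $0\le t<1$,

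$$a\mapsto H_a(t)\ \text{ is nonincreasing, with } H_0(t)=\phi(0,0). \tag{21}$$

For an upper bound, let $\hat D(t)=\max\{D(t),\,2D(1)(t-q_1)/(1-q_1)\}$, and let $\hat\Gamma$ be the associated $\Gamma$. Then $D\le\hat D\le\tilde D$, and $\hat D=\tilde D$ only at the maximizers in (4). We claim that

$$\phi(0,0)\le\max_{0\le v\le Ca}\big[\phi(a,v)-\hat\Gamma(a,v)\big]. \tag{22}$$

To prove it, we condition on the fluctuations and apply Lemma 2 again, with the admissible function $\hat D+\delta t^2$. Let $k_0=m-\lfloor a\sqrt N\rfloor$ and $\tilde F=F-F(k_0,0)$. In the box $k_0\le k\le m$, $0\le y\le Ca\sqrt N$, place a grid of mesh $\epsilon\sqrt N$ that includes the corners. Let $U$ be the vector of the numbers

$$\big\lfloor E[\tilde F(k,y)\,|\,x_{\le k_0},w^*]\,/\,(\epsilon\sqrt N)\big\rfloor$$

at the grid points. Its dimension and second moment are bounded independently of $N$.

Given $(x_{\le k_0},U)$, the remaining observations follow our model with a new prior. Its free energy is

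$$F^U(k,y)=\tilde F(k,y)+\ln P(U|x_{\le k},Y_y)-\ln P(U|x_{\le k_0}).$$

The last two terms are bounded in $L^2$. Indeed, for a probability vector $\varpi(u)\propto e^{-|u|_1}$ and any conditioning, $E[\varpi(U)/P(U|\cdot)]\le1$.

By (10), applied given $x_{\le k_0}$, the variable $\tilde F$ differs from its conditional mean given $(x_{\le k_0},w^*)$ by $O(N^{1/4})$ in $L^2$. So with probability tending to one, the conditional standard deviation of $F^U$ is at most $2\epsilon\sqrt N$ at all grid points. The first bound in (10) holds for every prior, and extends this to $C\epsilon\sqrt N$ throughout the box.

Apply Lemma 2 to the new prior, with $h=\sqrt{\epsilon N}$, for the steps with $d\ge\epsilon^{1/4}\sqrt N$. Use the bound $D(1)$ for the other steps. The total cost is at most $C_{a,\delta}\,\epsilon^{1/4}\sqrt N$. At grid points, the conditional means of $F^U$ differ from $\tilde F$ by $O(\epsilon\sqrt N)$ with high probability. Letting $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$ proves (22).

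Let $v_a$ attain the maximum in (22). By (18), $E\phi(a,v)\le\tilde\Gamma(a,v)+C$ for large $a$. The variance bound and the Lipschitz property then give

$$\max_{v\le Ca}\big[\phi(a,v)-\tilde\Gamma(a,v)\big]_+=o(a)\quad\text{in probability, as }a\to\infty .$$

Both $\hat\Gamma$ and $\tilde\Gamma$ are homogeneous of degree one. So (22) forces $(\hat\Gamma-\tilde\Gamma)(1,v_a/a)\to0$ in probability. This nonnegative continuous function vanishes only at the points $2D'(t)$ with $t$ a maximizer in (4).

With probability tending to one, we can therefore write $v_a=2aD'(t_a)$, where $t_a$ approaches the set of maximizers. Then (22) and (21) give $\phi(0,0)\le H_a(t_a)\le H_{a'}(t_a)$ for every fixed $a'<a$. Let $a\to\infty$ and use continuity in $t$. The reverse inequality is (21). ∎

By (20), $H_a(q)$ converges in law to $\mathcal N(sD(q),\sigma^2)$ as $a\to\infty$. Lemma 4 thus identifies every subsequential limit when $\alpha>\alpha_c$. The means converge by (10), which completes Theorem 2.

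At $\alpha=\alpha_c$ we have $H_a(0)=\phi(a,0)\ge0$, because $Ee^{-F}\le1$. Its mean tends to zero as $a\to\infty$, by (18). This proves (6) for each single $s$, together with convergence of the means.

For the joint law, take $k=\alpha_cN+O(\sqrt N)$ and $b=\lfloor a\sqrt N\rfloor$, and let $\nu$ be the posterior at $(k,0)$. The submartingale property gives

$$bJ(\nu)\le E[\ln L_{k+b}-\ln L_k\,|\,x_{\le k}].$$

The right side has mean at most $bD(q)+o(\sqrt N)$ and standard deviation $O(\sqrt N)$. Letting $N$ and then $a$ tend to infinity shows that $E(J(\nu)-D(q))_+\to0$.

Any limit $\psi(s)$ of the left side of (6) therefore has slope at most $D(q)$. So $\psi(s)\ge(\psi(s')-(s'-s)D(q))_+$ for $s<s'$. The two sides have the same law, and hence are equal. This proves (6) jointly. The gain on the next example converges because $\Delta R_m$ is convex in $m$. Theorem 3(a) follows.

We turn to detection. For the posterior after $m$ examples, let $\mathcal O$ be the event $\langle1_{|\rho|>\epsilon}\rangle>\epsilon$. On this event,

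$$E[\ln L_{m+b}-\ln L_m\,|\,x_{\le m}]\ge c_\epsilon b\qquad(b\ge2). \tag{23}$$

To see this, choose $n\ge1$ with $\kappa_n\ne0$. All moments $\langle\rho^j\rangle$ are nonnegative. So the predictive density $\langle f(w\cdot x)f(w\cdot x')\rangle$ of two new examples has squared $L^2$ distance from $1$ equal to

$$\langle K(\rho)^2-1\rangle\ge\kappa_n^4\epsilon^{2n+1}.$$

Its $L^4$ norm is bounded. Hence its $L^1$ distance from $1$, and with it its relative entropy, is bounded below. Superadditivity of relative entropy with respect to a product measure gives (23).

Off $\mathcal O$, a second moment suffices. Suppose $\overline\lambda=0$, so that $K(\rho)=1+\theta^2\rho^2/2+O(|\rho|^3)$. If $m/N\to\alpha<\alpha_{lb}$ and $\epsilon$ is small, Laplace's method gives

$$(1-\epsilon)E_0[L_m^21_{\mathcal O^c}]\le\int_{|\rho|\le\epsilon}K(\rho)^m\,d\mu\,d\mu\longrightarrow(1-\alpha\theta^2)^{-1/2}. \tag{24}$$

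In the critical window, integrate (23) over the event $\ln L_m\le\delta\sqrt N$, with $b=\lfloor\delta\sqrt N\rfloor$. By (6), the part of $\mathcal O$ inside this event has limiting probability $O(\delta)$. Hence $\limsup P(\mathcal O)\le\pi(s)$.

By (24) and Cauchy–Schwarz, a test with false alarm probability $\beta$ has power at most $P(\mathcal O)+C\sqrt\beta$. The test $L_m>N$ has $\beta\le1/N$, and (6) shows that its limiting power is at least $\pi(s)$. This proves Theorem 3(b).

For whitened data we use $n$ replicas in place of two. Near orthogonal configurations, $E_0\prod_{j\le n}f(w_j\cdot x)$ is a smooth function of the overlaps. It equals $1+O(\max_{i\ne j}|\rho_{ij}|^3)$, since $\kappa_1=\kappa_2=0$. The argument of (24) gives $\limsup E_0[L_m^n1_{\mathcal O^c}]\le2$ when $\epsilon$ is small enough in terms of $n$. Thus

$$\limsup E(1-1/L_m)_+\le\pi(s)+\delta+2(1+\delta)^{1-n}.$$

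The expectation on the left is the total variation distance. Let $n\to\infty$ and then $\delta\to0$. Together with part (b), this proves part (c).

Finally let $\alpha<\alpha_c$, and take $m+b=\lfloor\alpha_cN\rfloor$ in (23). By (18) and Burkholder's inequality, every $L^n(P)$ norm of $\ln L_{m+b}-\ln L_m$ is $O(\sqrt N)$. So $P(\mathcal O)$ decays faster than any power of $N$.

Define polynomials $u_j$ in the data by

$$\sum_jz^ju_j=\int d\mu(w)\prod_{i\le m}\Big[1+\frac{z\theta}2\big((w\cdot x_i)^2-1\big)\Big],$$

and put $\Pi_n=\sum_{j\le n}u_j$. By Wick's formula, the $E_0$ average of a product of these generating functions, at arguments $z_1,z_2,\dots$, is

$$\int\prod_jd\mu(w_j)\Big[1+\frac{\theta^2}2\sum_{i<j}z_iz_j\rho_{ij}^2+\text{terms of degree at least three in the }\rho_{ij}\Big]^m .$$

The variables $\sqrt N\rho_{ij}$ tend to independent standard Gaussians, with convergence of all moments. So the expression tends coefficientwise to $\prod_{i<j}(1-\alpha\theta^2z_iz_j)^{-1/2}$. These are the mixed moments of

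$$\mathcal G(z)=\exp\sum_{j\ge1}\big(z^j\xi_j-\tfrac12z^{2j}E\xi_j^2\big),\qquad \xi_j\sim\mathcal N\big(0,(\alpha\theta^2)^j/2j\big)\ \text{independent}.$$

Taking formal logarithms and using the method of moments, we see that the $u_j$ converge jointly in law to the coefficients of $\mathcal G$. Their sum $\mathcal G(1)$ is lognormal, with mean one and log-variance $\sigma_0^2$.

Hermite orthogonality gives $E_0[L_m\Pi_n]=E_0\Pi_n^2$. This tends to $e^{\sigma_0^2}$ as $N$ and then $n$ tend to infinity. Also $E_0[L_m\Pi_n1_{\mathcal O}]\to0$, because $E\Pi_n^2$ is polynomially bounded in $N$. By (24),

$$\lim_{n\to\infty}\limsup_{N\to\infty}E_0(L_m1_{\mathcal O^c}-\Pi_n)^2\le\frac{\epsilon\,e^{\sigma_0^2}}{1-\epsilon}.$$

Since $E_0[L_m1_{\mathcal O}]=P(\mathcal O)\to0$ and $\epsilon$ is arbitrary, $L_m\Rightarrow\mathcal G(1)$ under $P_0$. Le Cam's lemmas give contiguity and the limit under $P$. The bounds $E[L_m1_{\mathcal O^c}]\le C$, $EL_m^{-1}\le1$ and $E[|\ln L_m|1_{\mathcal O}]\to0$ make $\ln L_m$ uniformly integrable. This completes Theorem 1.

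For illustration, take a Gaussian $p$ of variance $1+\theta$ with $-1<\theta<0$. Then $2D(q)=\theta q-\ln(1+\theta q)$ and $\alpha_c=\theta^{-2}$. Above the threshold,

$$q=\frac{\alpha\theta^2-1}{\alpha\theta^2+\theta},\qquad \sigma^2=\tfrac12q^2(\alpha\theta^2-1).$$

In the case $\theta=-\frac12$ plotted in [3], the entire gain accumulated up to $\alpha<4$ tends to $-\frac14\ln(1-\alpha/4)$ nats.

For the discontinuous example $f=2\Theta$, with $\Theta$ the Heaviside function, $2^{-m}L_m$ is the version space volume of a perceptron learning from a teacher. Theorem 2 gives a central limit theorem for its logarithm, for all $\alpha$ outside a countable set.

To meet the hypotheses of Theorem 3, take $f=1+\epsilon\varphi$. Here $\varphi$ is a bounded step function, orthogonal to all quadratic polynomials and close in $L^2$ to the normalized fourth Hermite polynomial. For small $\epsilon$, the function $2D/\epsilon^2$ is $O(q^3)$ on $[0,1]$ and is $C^2$ close to $q^4$ on any fixed compact subset of $(0,1)$. The ratio $\Lambda(q)/q^4=\sum_{n\ge2}q^{n-4}/2n$ has positive second derivative and diverges at both ends. Hence $\Lambda/D$ has a unique minimizer.

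The results also give a criterion when the potential is unknown. Choose countably many candidate densities $p_j$ with weights $\varpi_j$ summing to one. Declare the structure real if the mixture $L^{\rm mix}=\sum_j\varpi_jL_m^{(j)}$ of their likelihood ratios exceeds $N$. The false alarm probability is at most $1/N$.

Under $P$, the negative part of $\ln(L_m/L^{\rm mix})$ has mean at most one. The mean of this log-ratio is at most the resolvability [14]

$$\mathcal R=\inf_j\big[m\,\mathrm{KL}(p\|p_j)-\ln\varpi_j\big].$$

Take for $p_j$ the normalized products of the Gaussian density with positive rational step functions. Then $\mathcal R=o(N)$ for every $V$ considered here, when $m=O(N)$. By Theorem 2's leading order estimate and (10), this single test detects each of them throughout $\alpha>\alpha_c(V)$. By Theorem 1, no test can do so below $\alpha_c(V)$. If the candidates achieve $\mathcal R=o(\sqrt N)$ in the setting of Theorem 3, the test also attains the optimal power $\pi(s)$ in the critical window.

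In this letter we have shown that retardation is almost total below the replica threshold: the data carry only a bounded amount of evidence for the hidden direction. At a first order transition with one nonzero order parameter, this phase ends after a random number of examples, whose limiting law we have determined. Our results do not describe the window of a continuous transition, or the joint fluctuations at points where several nonzero order parameters coexist. They concern the uniform prior and optimal procedures, without regard to computational cost.

---

[1] P. Reimann and C. Van den Broeck, Phys. Rev. E **53**, 3989 (1996).

[2] A. Buhot and M. B. Gordon, Phys. Rev. E **57**, 3326 (1998).

[3] D. Herschkowitz and M. Opper, Phys. Rev. Lett. **86**, 2174 (2001).

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[5] A. Onatski, M. J. Moreira and M. Hallin, Ann. Statist. **41**, 1204 (2013).

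[6] A. El Alaoui, F. Krzakala and M. I. Jordan, Ann. Statist. **48**, 863 (2020).

[7] H. Choo, Y. Han and J. O. Lee, arXiv:2605.07050; H. Choo and J. O. Lee, arXiv:2610.29055.

[8] E. Abbe, S. Li and A. Sly, Proc. IEEE FOCS (2021).

[9] A. Sah and M. Sawhney, Proc. IEEE FOCS (2023).

[10] J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021); H.-B. Chen, J.-C. Mourrat and J. Xia, ibid. **5**, 1161 (2022).

[11] A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[12] F. Guerra and F. L. Toninelli, J. Math. Phys. **43**, 6224 (2002).

[13] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).

[14] A. R. Barron and T. M. Cover, IEEE Trans. Inf. Theory **37**, 1034 (1991).
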